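\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumitem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\RR}{{\mathcal R}}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{conditionS}{Condition (S)}
\newtheorem*{conditionR}{Condition (R)}
\newtheorem*{basicass}{Basic Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{Occurrence and non-occurrence of gap for one-dimensional functionals with a vanishing weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(y)=\int\Lambda(s,y,y')\Psi(s,y)\,ds$, where $y$ takes values in $\R^n$ and $\Lambda\ge0$ is bounded on bounded sets and autonomous or, more generally, satisfies Condition (S). Mariconda proved that the Lavrentiev phenomenon does not occur if the weight $\Psi$ is continuous and strictly positive; Mani\`a's weight $(y^3-s)^2$ shows that zeros may produce it. We ask which weights are safe, that is, produce no gap whatever the factor $\Lambda$. For $\Psi=|f|^\alpha$, with $f$ real analytic, we give a necessary and sufficient condition in every dimension. Starting from a zero of $\Psi$, move at any speed within the zero set and at bounded speed outside it: at the nearby points that cannot be reached, $\Psi$ must be positive and almost decreasing in the elapsed time. The condition is sufficient for every continuous weight. For $n=1$ it says that, at each zero, $f$ and its restriction to the vertical line vanish to the same order. Thus $(y^2-s^3)^2$ and $s^2+y^2$ are safe, whereas $\sqrt s$ and $s^2+y^4$ produce the phenomenon with an autonomous factor that is smooth, strictly convex and superlinear in the velocity.
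\end{abstract}

\section{Introduction}
\subsubsection*{The state of the art}
This paper deals with functionals of product form
\[F(y)=\int_t^T\Lambda(s,y(s),y'(s))\,\Psi(s,y(s))\,ds,\qquad y\in W^{1,p}([t,T];\R^n),\]
with a \emph{factor} $\Lambda\ge0$ and a \emph{weight} $\Psi\ge 0$. The best known instance of the Lavrentiev phenomenon is of this type. In Mani\`a's problem \cite{Mania},
\[\min\int_0^1(y^3-s)^2(y')^6\,ds,\qquad y(0)=0,\quad y(1)=1,\]
the function $s^{1/3}$ has zero energy, while the energy of Lipschitz competitors stays away from zero.

The factor alone does not cause the phenomenon. For $\Psi\equiv1$ and $\Lambda$ autonomous and bounded on bounded sets, the gap was excluded by Alberti and Serra Cassano \cite{ASC} for one end point condition, and by Mariconda \cite{M1} for two. Products were studied by Cellina, Ferriero and Marchini \cite{CFM} and by Ferriero \cite{Fer}, for factors that are convex in the velocity and weights that are positive along the trajectory. The results closest to ours are those of \cite{M1} and its sequel \cite{M2}. There $\Lambda$ is only Borel in the state and the velocity, and may depend on time as allowed by Condition (S). The gap at a given $y$ is excluded when $\Lambda(s,y,y')$ is integrable \emph{without} the weight, and the phenomenon is excluded when $\Psi$ is locally bounded away from zero. Both papers invoke Mani\`a's example to show that these requirements cannot simply be dropped.

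Other results allow the weight to vanish, but tie it to the growth of the factor. This is the case for the scale invariant problems of Heinricher and Mizel \cite{HM}, and for the balance conditions of Borowski, Bousquet, Chlebicka, Lledos and Miasojedow \cite{BBCLM}, which concern scalar problems that are convex in the velocity.

\subsubsection*{The main results}
We fix the weight and let the factor vary. Call $\Psi$ \emph{safe} if, for every factor that satisfies (S) and is bounded on bounded sets, each trajectory of finite energy can be approximated, uniformly and in energy, by Lipschitz functions with the same end points. To our knowledge, the following questions have not been considered.
\begin{enumerate}
\item Which weights with zeros are safe?
\item In Mani\`a's example the weight vanishes along a singular trajectory. Is this the only obstruction?
\item Can safety be read from the Taylor expansion of the weight?
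\end{enumerate}
We answer Question 1 for the weights $\Psi=|f|^\alpha$ with $f$ real analytic, in every dimension: $\Psi$ is safe if and only if it satisfies the reachability Condition (R) of \S\,\ref{sect:R} (Theorem~\ref{thm:iff}). Sufficiency holds for all continuous weights (Theorem~\ref{thm:suff}). It requires neither convexity nor growth conditions, and it dispenses with the integrability of $\Lambda(s,y,y')$ assumed in \cite{M1,M2}. When (R) fails for an analytic weight, a gap occurs for an autonomous factor of class $C^\infty$ that is strictly convex and superlinear in the velocity.

The answer to Question 2 is negative. The weight $s^2+y^4$ has a single zero and is not safe. Neither is $\sqrt s$, the weight used in \cite{M1} to illustrate the product class.

The answer to Question 3 is positive in two situations. For $n=1$, the weight $|f|^\alpha$ is safe exactly when, at each zero $(s_0,z_0)$, the functions $f$ and $f(s_0,\cdot)$ vanish to the same order (Corollary~\ref{coro:scalar}). For any $n$, if $0$ is a regular value of $f$, it is safe exactly when the gradient of $f$ in the state variable does not vanish on $\{f=0\}$ (Corollary~\ref{coro:smooth}). Examples~\ref{ex:line} and~\ref{ex:circles} show that new effects appear in the plane.

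\subsubsection*{A word on the proof}
Motion within the zero set of $\Psi$ costs nothing, and motion at bounded speed near it costs little. To approximate a trajectory that leaves a zero, we delay it slightly and join it in this inexpensive way as late as possible. From then on, Condition (R) bounds the weight along the delayed trajectory by a multiple of the original one. Time changes are the standard tool of \cite{ASC,CFM,M1}, and we use the main theorem of \cite{M1} where the factor is integrable.

For the converse we construct a layer that every Lipschitz competitor has to cross at a definite cost. This scheme goes back to Mani\`a's argument (see \cite[\S\,4.3]{BGH}). Here both the layer and the factor have to be built from the sole failure of (R), and we do so by means of subanalytic geometry.

\section{Notation and Basic assumptions}
\subsection{Basic Assumptions}
Let $I=[t,T]$, $n\ge1$ and $p\ge1$. We write $B_r$ for the closed ball of $\R^n$ with center $0$ and radius $r$.

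\begin{basicass}
A \textbf{weight} is a continuous function $\Psi:I\times\R^n\to[0,+\infty[$; its zero set is denoted by $Z$. A \textbf{$p$-admissible factor} is a Borel function $\Lambda:I\times\R^n\times\R^n\to[0,+\infty[$ that is bounded on bounded sets and satisfies the following condition, taken from \cite{M1}.
\end{basicass}

\begin{conditionS}
For each $r>0$ there exist $\kappa,\beta\ge0$, $\gamma\in L^1(I)$ and $\varepsilon_*>0$ such that
\[|\Lambda(s_2,z,u)-\Lambda(s_1,z,u)|\le\big(\kappa\Lambda(s,z,u)+\beta|u|^p+\gamma(s)\big)|s_2-s_1|\]
for a.e.\ $s\in I$, all $s_1,s_2\in I\cap[s-\varepsilon_*,s+\varepsilon_*]$ and all $(z,u)\in B_r\times\R^n$.
\end{conditionS}

A weight is called \textbf{analytic} if $\Psi=|f|^\alpha$, where $\alpha>0$ and $f$ is real analytic in a neighbourhood of $I\times\R^n$. A factor is called \textbf{regular} if it is autonomous and of class $C^\infty$, its Hessian in $u$ is everywhere positive definite, and $\Lambda(z,u)\ge(1+|u|^2)^{q/2}$ for some $q>1$. Regular factors are $p$-admissible for every $p$.

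\subsection{Lavrentiev phenomenon and safe weights}
For $J=[a,b]\subset I$ set
\[F_J(y)=\int_J\Lambda(s,y,y')\Psi(s,y)\,ds.\]
Given an open set $\mathcal O\subset\R^n$ and $X,Y\in\mathcal O$, consider the problem
\begin{equation}\tag{$\mathcal P^{\mathcal O}_{X,Y}$}
\inf\{F_J(y):\ y\in W^{1,p}(J;\R^n),\ y(a)=X,\ y(b)=Y,\ y(J)\subset\mathcal O\}.
\end{equation}
We write $(\mathcal P_{X,Y})$ if $\mathcal O=\R^n$. The \textbf{Lavrentiev phenomenon} occurs if the infimum increases when $y$ is required to be Lipschitz.

\begin{definition}[\textbf{Safe weights}]
Let $y\in W^{1,p}(J;\R^n)$ with $F_J(y)<+\infty$. We say that $y$ is \textbf{approximable} if there are Lipschitz functions $y_h$, equal to $y$ at both ends of $J$, such that $y_h\to y$ uniformly and $F_J(y_h)\to F_J(y)$. It is \textbf{strongly approximable} if one can also have $y_h\to y$ in $W^{1,p}$.

A weight is \textbf{(strongly) safe} if every such $y$ is (strongly) approximable, for every $p\ge 1$, every $p$-admissible factor and every $J$.
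\end{definition}

A safe weight excludes the phenomenon for all the problems $(\mathcal P^{\mathcal O}_{X,Y})$, and for those with one end point condition as well. We shall use the following special case of the main result of \cite{M1}.

\begin{theorem}[{\cite[Theorem 3.1]{M1}}]\label{thm:M}
Let $\Psi$ be a weight, $\Lambda$ a $p$-admissible factor and $y\in W^{1,p}(J;\R^n)$. If $\Lambda(s,y,y')\in L^1(J)$, then $y$ is strongly approximable.
\end{theorem}

\subsection{Condition (R)}\label{sect:R}
Let $P=(s_0,z_0)\in Z$ with $s_0<T$, and let $K\ge1$, $\rho>0$. A \textbf{$(K,\rho)$-link} from $P$ to $(s,z)$, where $s>s_0$, is a Lipschitz function $x:[s_0,s]\to z_0+B_\rho$ such that $x(s_0)=z_0$, $x(s)=z$ and
\[|x'(\sigma)|\le K\quad\text{for a.e.\ $\sigma$ with }\Psi(\sigma,x(\sigma))>0.\]
No bound is prescribed for the speed while the graph of $x$ lies in $Z$. The \textbf{reachable set} $\RR(P,K,\rho)$ consists of the points $(s,z)$ for which such a link exists.

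\begin{conditionR}
We say that $({\rm R}_P)$ holds if, for every $\rho>0$, there are $K\ge1$ and $\delta>0$ such that
\begin{equation}\label{tag:R}
0<\Psi(s_2,z)\le K\,\Psi(s_1,z)
\end{equation}
whenever
\[s_0<s_1\le s_2<s_0+\delta,\qquad|z-z_0|<\delta,\qquad(s_2,z)\notin\RR(P,K,\rho).\]
The weight satisfies (R) if both $\Psi$ and its time reflection $\Psi(t+T-s,z)$ satisfy $({\rm R}_P)$ at each of their zeros $P$ in $[t,T[\times\R^n$.
\end{conditionR}

\textbf{Condition $({\rm R}_0)$} is defined in the same way, with the cone
\[\{(s,z):\ s>s_0,\ |z-z_0|\le K(s-s_0)\}\]
in place of $\RR(P,K,\rho)$. It amounts to allowing only affine links of slope at most $K$, so it implies (R).

\begin{remark}\label{rem:R}
\phantom{A}
\begin{itemize}
\item The first inequality in \eqref{tag:R} says that all the zeros close to $P$ and later than $P$ are reachable.
\item If \eqref{tag:R} holds for $K$ and $\delta$, it holds for larger $K$ and smaller $\delta$. No uniformity with respect to $P$ is required.
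\item Condition $({\rm R}_P)$ passes to products. Indeed, a link for $\Psi_1$ or for $\Psi_2$ is a link for $\Psi_1\Psi_2$, and a weight that does not vanish at $P$ satisfies \eqref{tag:R} everywhere near $P$.
\end{itemize}
\end{remark}

\section{Occurrence and non-occurrence of the Lavrentiev gap/phenomenon}
\subsection{Characterization of the safe weights}

\begin{theorem}[\textbf{Non-occurrence of the gap for continuous weights}]\label{thm:suff}
Let $\Psi$ be a weight.
\begin{enumerate}
\item If $\Psi$ satisfies (R), it is safe.
\item If $\Psi$ satisfies $({\rm R}_0)$, it is strongly safe.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{The safe analytic weights}]\label{thm:iff}
For an analytic weight $\Psi$ the following are equivalent:
\begin{enumerate}
\item $\Psi$ satisfies (R);
\item $\Psi$ is safe;
\item for every regular factor, and all $J,\mathcal O,X,Y$, the Lavrentiev phenomenon does not occur for $(\mathcal P^{\mathcal O}_{X,Y})$ in $W^{1,1}$.
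\end{enumerate}
Moreover, suppose that $({\rm R}_P)$ fails at $P=(s_0,z_0)$ and that $z_0$ is an isolated zero of $\Psi(s_0,\cdot)$. Then the phenomenon occurs, with a regular factor, for a problem $(\mathcal P_{X,Y})$ without state constraints.
\end{theorem}

These theorems are proved in Sections~\ref{sect:suff} and~\ref{sect:nec}.

\begin{remark}
Under (R) alone we do not claim convergence in $W^{1,p}$. Nor do we claim that the state constraint in Claim 3 of Theorem~\ref{thm:iff} can always be omitted. For $n=1$ both improvements hold, by Corollary~\ref{coro:scalar}.
\end{remark}

\subsection{Criteria based on the Taylor expansion}
In this subsection $\Psi=|f|^\alpha$, where $\alpha>0$ and $f$ is merely of class $C^\infty$ near $I\times\R^n$. Let $P=(s_0,z_0)$ be a zero of finite order $m$, so that
\[f(s_0+\sigma,z_0+\zeta)=f_m(\sigma,\zeta)+O\big(|(\sigma,\zeta)|^{m+1}\big)\]
for a homogeneous polynomial $f_m\not\equiv0$ of degree $m$. We call $P$
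\begin{itemize}
\item \textbf{transversal} if $f_m(0,\zeta)\ne0$ for all $\zeta\ne0$;
\item \textbf{vertical} if $f_m=\sigma^jg$, where $j\ge1$ and $g$ is a polynomial with $g(0,\zeta)\ne0$ for all $\zeta\ne0$.
\end{itemize}
Both notions are invariant under time reflection.

\begin{proposition}\label{prop:taylor}
\phantom{A}
\begin{enumerate}
\item If all the zeros of $f$ are transversal, then $\Psi$ is strongly safe.
\item If $f$ has a vertical zero, then for every $p>1$ there is a regular factor $\Lambda\ge|u|^p$ for which the Lavrentiev phenomenon occurs in $W^{1,p}$ for some problem $(\mathcal P_{X,Y})$.
\end{enumerate}
\end{proposition}
\begin{proof}
At a transversal zero, if $K$ is large, $|f(s_0+\sigma,z_0+\zeta)|$ lies between two positive multiples of $|\zeta|^m$ for small $\zeta$ and $|\sigma|\le|\zeta|/K$. This gives $({\rm R}_0)$, after enlarging $K$, and Claim 1 follows from Theorem~\ref{thm:suff}. Claim 2 is proved in \S\,\ref{sect:layer}.
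\end{proof}

\begin{corollary}[\textbf{The scalar case}]\label{coro:scalar}
Let $n=1$ and let all the zeros of $f$ have finite order. The following are equivalent:
\begin{enumerate}
\item at each zero $(s_0,z_0)$, the order of $f(s_0,\cdot)$ at $z_0$ equals the order of $f$;
\item $\Psi$ is strongly safe;
\item for every regular factor, and all $J,X,Y$, the Lavrentiev phenomenon does not occur for $(\mathcal P_{X,Y})$ in $W^{1,1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The two orders agree exactly when the coefficient of $\zeta^m$ in $f_m$ is nonzero, that is, when the zero is transversal. Otherwise, factoring out the highest power of $\sigma$ shows that the zero is vertical. Proposition~\ref{prop:taylor} thus gives $1\Rightarrow2$ and $3\Rightarrow1$, while $2\Rightarrow3$ is immediate.
\end{proof}

\begin{corollary}[\textbf{Smooth zero sets}]\label{coro:smooth}
Let $n\ge1$ and suppose that $(\partial_sf,\nabla_zf)\ne0$ on $Z$. Then $\Psi$ is safe if and only if $\nabla_zf\ne0$ on $Z$.
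\end{corollary}
\begin{proof}
A zero at which $\nabla_zf=0$ is vertical, with $m=j=1$. Conversely, let $P\in Z$ with, say, $\partial_{z_n}f(P)\ne0$. By Theorem~\ref{thm:suff} and symmetry in time, it is enough to check $({\rm R}_P)$. Write $z=(\bar z,z_n)$. Near $P$, $|f|$ is comparable to $|z_n-\varphi(s,\bar z)|$ for a function $\varphi$ with Lipschitz constant at most $L$, $L\ge1$.

If $|z_n-\varphi(s_2,\bar z)|>2L(s_2-s_0)$, then $|z_n-\varphi(s_1,\bar z)|\ge\frac12|z_n-\varphi(s_2,\bar z)|>0$, which gives \eqref{tag:R}. Otherwise $(s_2,z)$ is reachable. In the first half of $[s_0,s_2]$, move the first $n-1$ coordinates affinely to $\bar z$, staying on the graph of $\varphi$. In the second half, move affinely to $z$; this requires speed at most $5L$. For $\delta$ small this path stays in $z_0+B_\rho$.
\end{proof}

\subsection{Examples}
In all the examples $I=[0,1]$.

\begin{example}[Scalar weights]
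For positive integers $k,l$, the weight $|z^k-s^l|^\alpha$ is safe if and only if $k\le l$. Mani\`a's weight corresponds to $k=3$, $l=1$. The weight $s^2+z^2$ is safe, while $s^2+z^4$ and $s^\alpha$ are not. In particular, for every $\alpha>0$ there is a regular factor for which
\[\int_0^bs^\alpha\Lambda(y,y')\,ds\]
exhibits the Lavrentiev phenomenon for suitable $b$ and end point data.
\end{example}

\begin{example}[The zero set may be a straight line]\label{ex:line}
Let $n=2$. The weight $(z_1-s)^2+z_2^2$ has only transversal zeros, so it is strongly safe. The weight
\[\Psi(s,z)=(z_1-s)^2+z_2^4\]
has the same zeros. A link from the origin $P$ has velocity $(1,0)$ at almost every time that it spends in $Z$, so $\RR(P,K,\rho)\subset\{|z|\le Ks\}$. Take $z=(s_1,s_1^{2/3})$ and $s_2=2s_1$. For small $s_1$ the point $(s_2,z)$ is not reachable, and $\Psi(s_2,z)/\Psi(s_1,z)\ge s_1^{-2/3}$. Hence $({\rm R}_P)$ fails and, by Theorem~\ref{thm:iff}, $\Psi$ produces the phenomenon without state constraints. Notice that $\Psi$ is the time independent weight $z_1^2+z_2^4$ in uniform translation.
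\end{example}

\begin{example}[A safe weight whose zero set opens at infinite speed]\label{ex:circles}
Let $n=2$ and $\Psi=f^2$, with
\[f(s,z)=|z|^4-sz_1^2.\]
The zeros at time $s$ form the set $\sqrt s\,\Gamma$, where $\Gamma=\{|w|^2=\pm w_1\}$ consists of two circles through $0$. The leading form of $f$ at the origin is divisible by $s$, and the restriction of $\Psi$ to $z_2=0$ is not safe. Nevertheless, $\Psi$ is safe.

For $s>0$ we have $f=(|z|^2-\sqrt s\,z_1)(|z|^2+\sqrt s\,z_1)$, and each of these two functions has nonzero $z$-gradient at its zeros. The proof of Corollary~\ref{coro:smooth} and Remark~\ref{rem:R} give $({\rm R}_P)$, in both time directions, at the zeros with $s_0>0$. It remains to consider the origin. If $f(s_2,z)>0$, then $0<f(s_2,z)\le f(s_1,z)$. If $f(s_2,z)\le0$, then $z=\sqrt\sigma\,\bar w$ for some $\sigma\in]0,s_2]$ and $\bar w\in\Gamma$. Choose a Lipschitz $w:[0,\sigma]\to\Gamma$ that vanishes on $[0,\sigma/2]$ and ends at $\bar w$. Following $\sqrt s\,w(s)$ until time $\sigma$, and then resting at $z$, gives a $(1,\sqrt{s_2})$-link to $(s_2,z)$.
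\end{example}

\begin{example}[Analyticity is needed in Theorem~\ref{thm:iff}]
Let $n=1$ and let $\Psi=\Psi(z)$ be of class $C^\infty$, with zeros exactly at $0$ and at the points $1/k$, $k\ge1$. It is safe, because Theorem~\ref{thm:M} applies to the factor $\Lambda\Psi$ with weight $1$. However, every link has speed at most $K$ a.e., so the zeros $(s,1/k)$ with $Ks<1/k$ are not reachable from the origin, and (R) fails.
\end{example}

\section{Proof of Theorem~\ref{thm:suff}}\label{sect:suff}
We fix a $p$-admissible factor and prove the two claims together. Under $({\rm R}_0)$, all links are understood to be affine with slope at most $K$, and $\RR(P,K,\rho)$ denotes the set reached by such links.

\begin{lemma}\label{lemma:link}
Given $P=(s_0,z_0)\in Z$, $K$ and $\rho$, there is a nondecreasing function $\omega$, with $\omega(0^+)=0$, such that every $(K,\rho)$-link $x$ from $P$, defined on $[s_0,s]$, satisfies
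\[F_{[s_0,s]}(x)\le(s-s_0)\,\omega(s-s_0).\]
\end{lemma}
\begin{proof}
Suppose that $\Psi(\sigma,x(\sigma))>0$, and let $\sigma_0$ be the last time before $\sigma$ at which the graph of $x$ meets $Z$. Then $|x(\sigma)-x(\sigma_0)|\le K(\sigma-\sigma_0)$. Hence $\Psi(\sigma,x(\sigma))\le\omega_\Psi((1+K)(s-s_0))$, where $\omega_\Psi$ is the modulus of continuity of $\Psi$ on $I\times(z_0+B_\rho)$. For almost every such $\sigma$ we have $|x'(\sigma)|\le K$, and $\Lambda$ is bounded on $I\times(z_0+B_\rho)\times B_K$. At the other times the integrand vanishes.
\end{proof}

\begin{lemma}\label{lemma:exc}
Assume (R) (resp.\ $({\rm R}_0)$). Let $y\in W^{1,p}([a,b];\R^n)$ have finite energy and satisfy $\Psi(s,y(s))>0$ on $]a,b]$. Then $y$ is approximable (resp.\ strongly approximable).
\end{lemma}
\begin{proof}
If $P=(a,y(a))\notin Z$, then $\Lambda(s,y,y')$ is integrable and Theorem~\ref{thm:M} applies. Assume that $P\in Z$. Fix $\rho>0$, take $K,\delta$ as in \eqref{tag:R}, and write $\RR=\RR(P,K,\rho)$.
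\begin{itemize}[leftmargin=*]
\item[\emph{i)}] With the data of Condition (S) for $r=1+\|y\|_\infty$, set
\[G(\tau)=(1+\kappa)\Lambda(\tau,y(\tau),y'(\tau))+\beta|y'(\tau)|^p+|\gamma(\tau)|.\]
Then $G$ is integrable on the compact subsets of $]a,b]$, and $G(\tau)\Psi(\tau,y(\tau))$ is integrable on $[a,b]$. For $0<D\le\min\{1,\varepsilon_*\}$ we have
\begin{equation}\label{tag:shift}
\Lambda(\tau+D,y(\tau),y'(\tau))\le G(\tau)\quad\text{for a.e. }\tau\in[a,b-D].
\end{equation}

\item[\emph{ii)}] Let $c\in]a,b[$ be a point of differentiability of $y$ such that $c-a<\delta/2$ and $|y-y(a)|<\min\{\delta,\rho\}$ on $[a,c]$. Let $D$ be as in Step \emph{i)}, with $D<\delta/2$ and $c+2D<b$. The set
\[N=\{\tau\in]a,c]:\ (\tau+D,y(\tau))\in\RR\}\]
is not empty, since it contains every $\tau\in]a,c]$ with $|y(\tau)-y(a)|\le KD$. Let $\tau^*=\sup N$, and choose $\tau_D\in N$ such that $\int_{\tau_D}^{\tau^*}G\,d\tau\le D$. By \eqref{tag:R},
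\begin{equation}\label{tag:dom}
\Psi(\tau+D,y(\tau))\le K\Psi(\tau,y(\tau))\quad\text{for all }\tau\in]\tau^*,c].
\end{equation}

\item[\emph{iii)}] Define $x_D\in W^{1,p}([a,b];\R^n)$ as follows:
\begin{itemize}
\item[$\bullet$] on $[a,\tau_D+D]$ it is a $(K,\rho)$-link from $P$ to $(\tau_D+D,y(\tau_D))$;
\item[$\bullet$] on $[\tau_D+D,c+D]$ it equals $y(\cdot-D)$;
\item[$\bullet$] on $[c+D,c+2D]$ it is affine, from $y(c)$ to $y(c+2D)$;
\item[$\bullet$] on $[c+2D,b]$ it equals $y$.
\end{itemize}
The slope of the third piece tends to $2y'(c)$ as $D\to0$, so its energy is $O(D)$. Lemma~\ref{lemma:link}, \eqref{tag:shift}, \eqref{tag:dom} and the choice of $\tau_D$ give
\[F_{[a,c+2D]}(x_D)\le(c+D-a)\,\omega(c+D-a)+K\int_a^cG(\tau)\Psi(\tau,y(\tau))\,d\tau+O(D).\]
Under $({\rm R}_0)$ we also have
\[\int_a^{c+2D}|x_D'|^p\,ds\le K^p(c+D-a)+\int_a^c|y'|^p\,ds+O(D).\]

\item[\emph{iv)}] Neither $K$ nor $\omega$ depends on $c$ or $D$. Choosing first $c$ close to $a$, and then $D$ small, we obtain
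\[\|x_D-y\|_\infty\le3\rho,\qquad|F_{[a,b]}(x_D)-F_{[a,b]}(y)|\le\rho\]
and, under $({\rm R}_0)$, $\|x_D'-y'\|_p\le\rho$. The function $x_D$ is Lipschitz on $[a,\tau_D+D]$. Since $\tau_D>a$, Step \emph{i)} shows that $\Lambda(s,x_D,x_D')$ is integrable on $[\tau_D+D,b]$. Applying Theorem~\ref{thm:M} on this interval, we see that $x_D$ is strongly approximable. As $\rho$ is arbitrary, the lemma follows.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $y\in W^{1,p}(J;\R^n)$, $J=[a,b]$, have finite energy, and fix $\varepsilon>0$.
\begin{itemize}[leftmargin=*]
\item[\emph{i)}] Set $L_y(s)=\Lambda(s,y,y')\Psi(s,y)$ and $E=\{s\in J:\Psi(s,y(s))=0\}$. The set $E$ is compact and $L_y=0$ on it, so $E$ has a neighbourhood $U$ in $J$ with $\int_UL_y\,ds\le\varepsilon$. Choose a continuous $g:J\to\R^n$ with $\int_J|y'-g|^p\,ds\le\varepsilon$, and put
\[\phi=\varepsilon+L_y\chi_U+3^p|y'-g|^p,\quad\text{so that}\quad\int_J\phi\,ds\le(b-a+1+3^p)\varepsilon.\]
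Call a compact interval $J'\subset J$ \emph{good} if there is a Lipschitz function $x$ on $J'$, equal to $y$ at both ends, such that
\[\sup_{J'}|x-y|\le\varepsilon,\qquad|F_{J'}(x)-F_{J'}(y)|\le\int_{J'}\phi\,ds\]
and, under $({\rm R}_0)$, $\int_{J'}|x'-y'|^p\,ds\le\int_{J'}\phi\,ds$. Single points are good, and so is the union of two adjacent good intervals. It is enough to prove that $J$ is good.

\item[\emph{ii)}] \emph{For each $s_0\in[a,b[$, the interval $[s_0,s]$ is good for all $s>s_0$ close to $s_0$.}

If $E\,\cap\,]s_0,s]=\emptyset$, this follows from Lemma~\ref{lemma:exc}. In particular, the claim holds if $s_0\notin E$. Let $s_0\in E$, and apply \eqref{tag:R} at $P=(s_0,y(s_0))$ with $\rho=\varepsilon/2$. Suppose that $s_1=\max(E\cap[s_0,s])>s_0$. The interval $[s_1,s]$ is a point, or is good by Lemma~\ref{lemma:exc}. It remains to treat $J'=[s_0,s_1]$.

For $s$ close to $s_0$, the zero $(s_1,y(s_1))$ is reached from $P$ by a $(K,\rho)$-link $x$. Taking $s$ closer if necessary, we have $J'\subset U$, $|x-y|\le\varepsilon$ on $J'$ and, by Lemma~\ref{lemma:link}, $F_{J'}(x)\le\varepsilon(s_1-s_0)$. Hence
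\[|F_{J'}(x)-F_{J'}(y)|\le\int_{J'}(\varepsilon+L_y\chi_U)\,ds\le\int_{J'}\phi\,ds.\]
Under $({\rm R}_0)$, $x'$ is the mean value of $y'$ on $J'$. Comparing it with the mean value of $g$ and using Jensen's inequality, we get
\[\int_{J'}|x'-y'|^p\,ds\le3^{p-1}\Big(2\int_{J'}|y'-g|^p\,ds+(s_1-s_0)\big(\osc_{J'}g\big)^p\Big)\le\int_{J'}\phi\,ds\]
for $s$ close to $s_0$. Thus $J'$ is good.

\item[\emph{iii)}] By time reflection, for each $s_0\in]a,b]$ the interval $[s,s_0]$ is good for all $s<s_0$ close to $s_0$. Let $s^*=\sup\{s:[a,s]\text{ is good}\}$. By Step \emph{ii)}, $s^*>a$. By the reflected statement, $[a,s^*]$ is good. By Step \emph{ii)} again, $s^*=b$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:iff}}\label{sect:nec}
After a translation, and a time reflection if needed, the zero under consideration is $P=(0,0)$, and $I$ contains a right neighbourhood of $0$. The letter $C$ denotes constants that may change from line to line.

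\subsection{A factor adapted to a layer}\label{sect:layer}
The next lemma produces a gap whenever the weight is much smaller along a trajectory than on a layer that Lipschitz competitors have to cross.

\begin{lemma}\label{lemma:layer}
Let $O=\{|z|<2r\}$, let $H\subset O$ be open, and let $S,\Delta\in C^\infty(H)$ be positive, with $S+\Delta$ taking values in $I$. Let $0<\lambda_1<\lambda_2\le1$, $q>1$, and $y\in W^{1,q}([0,b_0];\R^n)$ with $y(0)=0$. Assume that:
\begin{itemize}
\item[(a)] $S,\Delta,\nabla S,\nabla\Delta$ tend to $0$ at every point of $O\cap\partial H$;
\item[(b)] $\Psi_*(z):=\min_{\lambda\in[\lambda_1,\lambda_2]}\Psi(S(z)+\lambda\Delta(z),z)>0$ for all $z\in H$;
\item[(c)] there is $\nu>0$ such that, for $\sigma\in]0,b_0]$, we have $y(\sigma)\in H$, $S(y(\sigma))=\sigma$ and, almost everywhere,
\[|(\Delta\circ y)'(\sigma)|\le C\,\frac{\Delta(y(\sigma))}{\sigma},\qquad\Psi(\sigma,y(\sigma))\le C\sigma^\nu\Psi_*(y(\sigma)).\]
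\end{itemize}
Then there is a regular factor $\Lambda\ge(1+|u|^2)^{q/2}$ such that $F_{[0,b_0]}(y)<+\infty$ and
\[F_{[0,b]}(x)\ge\lambda_2-\lambda_1\]
for every $b\in]0,b_0]$ and every Lipschitz $x:[0,b]\to B_r$ with $x(0)=0$, $x(b)\in H$ and $S(x(b))\ge b$.
\end{lemma}
\begin{proof}
\phantom{A}
\begin{itemize}[leftmargin=*]
\item[\emph{i)}] \emph{The factor.} Choose a convex $\Theta\in C^\infty(\R)$ that vanishes on $]-\infty,-1]$ and satisfies $\tau^+\le\Theta(\tau)\le\tau^++1$. Choose $\chi\in C^\infty_c(O;[0,1])$ equal to $1$ on $B_r$. Since $\Psi_*$ is continuous and positive, there is $\mu\in C^\infty(H)$ with $\Psi_*/2\le\mu\le\Psi_*$. On $H$ set
\[S_i=S+\lambda_i\Delta\quad(i=1,2),\qquad\eta=\frac{\Delta}{2(S+\Delta)}\in\,]0,\tfrac12[,\]
and define
\[\Lambda_0(z,u)=\frac{\chi(z)\eta(z)}{\Delta(z)\mu(z)}\sum_{i=1}^2\Theta\Big(\frac{\nabla S_i(z)\cdot u-1}{\eta(z)}\Big)\quad\text{if }z\in H,\]
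and $\Lambda_0(z,u)=0$ otherwise. The sum vanishes if $|\nabla S_i(z)||u|\le1/2$ for $i=1,2$. By (a) and the choice of $\chi$, the function $\Lambda_0$ vanishes near each point of $\partial H\times\R^n$. It is therefore of class $C^\infty$. It is also nonnegative and convex in $u$, so $\Lambda=\Lambda_0+(1+|u|^2)^{q/2}$ is regular.

\item[\emph{ii)}] \emph{The energy of $y$.} By (c), $\nabla S_i(y)\cdot y'-1=\lambda_i(\Delta\circ y)'$ and $\eta(y)/\Delta(y)\le1/(2\sigma)$. Hence
\[\Lambda_0(y,y')\Psi(\sigma,y)\le2\,\frac{\eta(y)+|(\Delta\circ y)'|}{\Delta(y)}\,\frac{\Psi(\sigma,y)}{\mu(y)}\le C\sigma^{\nu-1}.\]
As $y\in W^{1,q}$, its energy is finite.

\item[\emph{iii)}] \emph{Lipschitz functions cross the layer.} Extend $S,\Delta,S_i$ by zero to $O$; by (a) they are continuous. By (c), $0\in\partial H$. Applying (a) and the mean value theorem on the last portion of the segment $[0,z]$ that lies in $H$, we get $S_2(z)=o(|z|)$ as $z\to0$.

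Let $x$ be as in the statement. Then $\sigma>S_2(x(\sigma))$ for small $\sigma>0$, whereas $b<S_1(x(b))$. Let $\sigma_2$ be the first positive time at which $\sigma=S_1(x(\sigma))$, and let $\sigma_1>0$ be the last time before $\sigma_2$ at which $\sigma=S_2(x(\sigma))$. On $[\sigma_1,\sigma_2]$ we have $S_1(x(\sigma))\le\sigma\le S_2(x(\sigma))$, and in particular $x(\sigma)\in H$. Thus
\[h(\sigma)=\frac{\sigma-S(x(\sigma))}{\Delta(x(\sigma))}\]
is Lipschitz on $[\sigma_1,\sigma_2]$, takes values in $[\lambda_1,\lambda_2]$, and goes from $\lambda_2$ to $\lambda_1$.

\item[\emph{iv)}] \emph{The cost of crossing.} Almost everywhere on $[\sigma_1,\sigma_2]$,
\begin{align*}
-\Delta(x)h'&=\big(\nabla S(x)+h\nabla\Delta(x)\big)\cdot x'-1\\
&\le\max_{i=1,2}\big(\nabla S_i(x)\cdot x'-1\big)\le\Delta(x)\mu(x)\Lambda_0(x,x').
\end{align*}
Moreover $\mu(x(\sigma))\le\Psi(\sigma,x(\sigma))$ there. Hence $\Lambda_0(x,x')\Psi(\sigma,x)\ge-h'$, and integration gives the conclusion.\qedhere
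\end{itemize}
\end{proof}

\begin{proof}[Proof of Claim 2 of Proposition~\ref{prop:taylor}]
Let the origin be a vertical zero, with $f_m=\sigma^jg$. Choose $\varepsilon>0$ with $2j\varepsilon<1$ and $2p\varepsilon<1$. For small $z\ne0$ and $|z|^{1+2\varepsilon}\le\sigma\le2|z|^{1+\varepsilon}$, the quantity $|f_m(\sigma,z)|$ is comparable to $\sigma^j|z|^{m-j}\ge|z|^{m+2j\varepsilon}$, and the Taylor remainder is $O(|z|^{m+1})$. So $|f(\sigma,z)|$ too is comparable to $\sigma^j|z|^{m-j}$.

Apply Lemma~\ref{lemma:layer} with $r$ and $b_0$ small, $q=p$, $H=O\setminus\{0\}$, $[\lambda_1,\lambda_2]=[1/2,1]$ and
\[S(z)=|z|^{1+2\varepsilon},\qquad\Delta(z)=|z|^{1+\varepsilon},\qquad y(\sigma)=\sigma^{1/(1+2\varepsilon)}e_1.\]
Its hypotheses hold: $y\in W^{1,p}$, $\Psi_*(z)$ is comparable to $|z|^{\alpha(m+j\varepsilon)}$, and $\Psi(\sigma,y(\sigma))$ is comparable to $|y(\sigma)|^{\alpha(m+2j\varepsilon)}$.

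Fix $b$ so small that $|y(b)|\le r$ and $F_{[0,b]}(y)<1/2$. Let $x$ be Lipschitz with $x(0)=0$ and $x(b)=y(b)$, and let $b'$ be the first time at which $|x|=|y(b)|$. Then $x([0,b'])\subset B_r$ and $S(x(b'))=b\ge b'$. Therefore $F_{[0,b]}(x)\ge F_{[0,b']}(x)\ge1/2$.
\end{proof}

\subsection{Tools from subanalytic geometry}
We say \emph{definable} for globally subanalytic. We use the following standard facts; see \cite{BM,vdD,vdDM}.
\begin{itemize}
\item[(D1)] Sets and functions obtained from definable ones by first order formulas, in particular by closures and infima, are definable. Semialgebraic sets, and restrictions of analytic functions to compact boxes, are definable. The connected components of a semianalytic subset of a compact analytic manifold have definable images under analytic maps from that manifold to $\R^k$.
\item[(D2)] (Puiseux expansion.) Near $0^+$, a definable function $\varphi$ of one variable is either identically zero, or a convergent series $c\xi^a+\cdots$ in increasing integer powers of some $\xi^{1/k}$, with $c\ne0$. In particular $\varphi$ is smooth there and $|\varphi'(\xi)|\le C|\varphi(\xi)|/\xi$. If $\varphi(0^+)=0$, then $\varphi\in W^{1,q}$ near $0$ for some $q>1$.
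\item[(D3)] (Curve selection.) If $0$ lies in the closure of a definable set, there is an analytic arc, defined near the parameter value $0$, that starts at $0$ and lies in the set for positive values of the parameter.
\item[(D4)] (Uniformization, \cite[Theorem 0.1]{BM}.) A compact subanalytic set is the image of a compact real analytic manifold under a real analytic map.
\end{itemize}
We also recall that a real analytic function on a compact analytic manifold has finitely many critical values.

\subsection{Necessity of Condition (R)}
\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The implication $1\Rightarrow2$ is Theorem~\ref{thm:suff}, and $2\Rightarrow3$ holds because $\mathcal O$ is open. Assume that $({\rm R}_P)$ fails at $P=(0,0)$, and fix $\rho$ for which no pair $K,\delta$ works. Write $\RR_K=\RR(P,K,\rho)$.

\smallskip
\noindent\emph{Claim. There are a regular factor, numbers $r,c_0>0$, and an absolutely continuous $y$ of finite energy with $y(0)=0$, such that for all small $b>0$}
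\begin{equation}\label{tag:claim}
F_{[0,b]}(x)\ge c_0\quad\text{\emph{if $x:[0,b]\to B_r$ is Lipschitz, $x(0)=0$, $x(b)=y(b)$.}}
\end{equation}

The Claim implies the theorem. Indeed $F_{[0,b]}(y)\to0$ as $b\to0$, so for small $b$ the phenomenon occurs with $\mathcal O=\{|z|<r\}$. Suppose moreover that $0$ is an isolated zero of $\Psi(0,\cdot)$. Then there are $r'\in]0,r]$ and $c'>0$ such that $\Psi(s,z)\ge c'$ for $r'/2\le|z|\le r'$ and small $s$. Since $\Lambda\ge|u|$, a competitor that leaves $B_r$ has energy at least $c'r'/2$. So for small $b$ the phenomenon occurs without the constraint.

It remains to prove the Claim.

\begin{itemize}[leftmargin=*]
\item[\emph{i)}] \emph{Decomposition of the zero set.} By (D4), $Z\cap([0,T]\times B_\rho)=\pi(M)$, where $M$ is a compact analytic manifold and $\pi=(\pi_0,\pi_1):M\to\R\times\R^n$ is analytic. Choose $0<b_1<\min\{1,T\}$ such that $]0,b_1]$ contains no critical value of $\pi_0$. A proper submersion over an interval is a trivial fibration (Ehresmann's theorem). Thus $\pi_0^{-1}(]0,b_1])$ has finitely many connected components, possibly none. Each is diffeomorphic to the product of $]0,b_1]$ with a compact connected manifold, in such a way that $\pi_0$ becomes the first projection.

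Let $Z_i$ be the images of these components under $\pi$. Their union is $Z\cap(]0,b_1]\times B_\rho)$, and:
\begin{itemize}
\item[$\bullet$] each $Z_i$ is definable and closed in $]0,b_1]\times\R^n$; its time slices are nonempty, compact, and vary continuously in the Hausdorff distance;
\item[$\bullet$] any two points of $Z_i$ with different times are joined by the graph of a Lipschitz function that lies in $Z_i$.
\end{itemize}
For the second property, join two preimages by a smooth path in the product, parametrized by time, and apply $\pi$. Both properties persist when $b_1$ is decreased.

\item[\emph{ii)}] \emph{Accessible and inaccessible zeros.} Call $Z_i$ \emph{accessible} if, for some $K$, it contains points of $\RR_K$ with arbitrarily small times. In that case $Z_i\subset\RR_K$, by Step \emph{i)}. Let $Z^+$ be the union of the accessible sets, and $Z^-$ the union of the others. Fix $K_0\ge1$ with $Z^+\subset\RR_{K_0}$. An inaccessible $Z_i$ cannot meet $Z^+$ at arbitrarily small times. Decreasing $b_1$, we may assume that $Z^+\cap Z^-=\emptyset$.

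Let $A$ be the closure of $Z^+\cup\{P\}$. It is compact and definable, and $A\cap\{s>0\}=Z^+$. On $]0,b_1]\times B_\rho$ consider the definable function
\[v(s,z)=\inf\Big\{\frac{|z-w|}{s-\sigma}:\ (\sigma,w)\in A,\ \sigma<s\Big\}\le\frac{|z|}s.\]
The infimum is unchanged if $A$ is replaced by $Z^+\cup\{P\}$. Appending a segment to a link, we see that
\begin{equation}\label{tag:v}
K\ge K_0,\quad v(s,z)<K\quad\Longrightarrow\quad(s,z)\in\RR_K.
\end{equation}
\end{itemize}

\noindent\emph{First case: $P$ belongs to the closure of $Z^-$.}
\begin{itemize}[leftmargin=*]
\item[\emph{iii)}] \emph{A layer between $Z^+$ and $Z^-$.} By \eqref{tag:v} and the definition of $Z^-$, the infimum of $v(s,\cdot)$ on the slice of $Z^-$ at time $s$ tends to $+\infty$ as $s\to0$. By (D2) there is a rational $\theta\in]0,1[$ such that $v(s,z)>s^{\theta-1}$ on $Z^-$ for small $s$. Set
\[V(s,z)=\min\{|z-w|-(s^\theta-\sigma^\theta):\ (\sigma,w)\in A,\ \sigma\le s\}.\]
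This function is definable. It is continuous on $]0,b_1]\times B_\rho$, since the slices of $Z^+$ vary continuously. Moreover $V\le0$ on $Z^+$, $V(s,z)\le|z|-s^\theta$, and
\begin{equation}\label{tag:V}
V(s_2,z_2)-V(s_1,z_1)\le|z_2-z_1|-(s_2^\theta-s_1^\theta)\qquad(s_1\le s_2).
\end{equation}
We have $V(s,z)>0$ if $(s,z)\in Z^-$ and $s$ is small. Indeed, let $(\sigma,w)\in A$. If $\sigma=s$, then $w\ne z$. If $\sigma<s$, then $|z-w|>s^{\theta-1}(s-\sigma)\ge s^\theta-\sigma^\theta$.

The slices of $Z^-$ are compact, so (D2) gives an integer $k\ge1$ such that $V(s,z)>2s^k$ on $Z^-$ for small $s$. Consider the definable set
\[W=\{(s,z)\in\,]0,b_1]\times B_\rho:\ s^k\le V(s,z)\le2s^k\}.\]
For small $s$ its slices are compact and contain no zero of $f$. Applying (D2) to the minimum of $|f|$ on these slices (taken to be $1$ on empty ones), we find $l>0$ such that $\Psi(s,z)\ge s^l$ on $W$ for small $s$.

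\item[\emph{iv)}] \emph{The factor and the trajectory.} Take $\Lambda=(1+|u|^2)^{q/2}$, with $(1-\theta)(q-1)\ge k+l$. By (D3) there is an analytic arc in $Z^-$ issuing from $P$. Its time component is strictly increasing near $P$, so the arc is the graph of a definable function $y$ with $y(0)=0$. By (D2), $y$ is absolutely continuous. Its energy is zero.

Let $b$ be small, and let $x$ be as in \eqref{tag:claim} with $r=\rho$. The continuous function $s^{-k}V(s,x(s))$ is negative for small $s$, because $x$ is Lipschitz, and exceeds $2$ at $b$. So there are $0<s_1<s_2\le b$ at which it equals $1$ and $2$ respectively, and between which the graph of $x$ lies in $W$. Let $\Sigma=\{s\in[s_1,s_2]:|x'(s)|\ge\theta s^{\theta-1}\}$. By \eqref{tag:V},
\[s_2^k\le2s_2^k-s_1^k\le\int_{s_1}^{s_2}\big(|x'|-\theta s^{\theta-1}\big)\,ds\le\int_\Sigma|x'|\,ds.\]
Since $s_2\le1$, it follows that
\[F_{[0,b]}(x)\ge\int_\Sigma s^l\big(\theta s^{\theta-1}\big)^{q-1}|x'|\,ds\ge\theta^{q-1}s_2^{-k}\int_\Sigma|x'|\,ds\ge\theta^{q-1}.\]
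This proves the Claim in the first case.
\end{itemize}

\noindent\emph{Second case: $P$ does not belong to the closure of $Z^-$.}
All the zeros with positive time that are close to $P$ now lie in $Z^+$. We construct data for Lemma~\ref{lemma:layer}.
\begin{itemize}[leftmargin=*]
\item[\emph{v)}] \emph{An arc along which \eqref{tag:R} fails.} For small $\varepsilon>0$, use the failure of $({\rm R}_P)$ with $\delta=\varepsilon$ and $K=\max\{K_0,\varepsilon^{-1},\varepsilon^{-\alpha}\}$. The resulting point $(s_2,z)\notin\RR_K$ is not a zero, so it is the second inequality in \eqref{tag:R} that fails. In view of \eqref{tag:v}, we obtain $s_1,s_2,z$ with
\begin{equation}\label{tag:bad}
0<s_1<s_2<\varepsilon,\quad|z|<\varepsilon,\quad v(s_2,z)\ge\frac1\varepsilon,\quad|f(s_1,z)|<\varepsilon|f(s_2,z)|.
\end{equation}
In particular $s_2\le\varepsilon|z|$, and $z\ne0$. By (D3) there are analytic functions $\varepsilon,s_1,s_2,\zeta$ of a parameter $\tau$, vanishing at $\tau=0$, that satisfy \eqref{tag:bad} with $z=\zeta$ for $\tau>0$. Rotate the coordinates so that $\zeta/|\zeta|\to e_1$. After an analytic change of parameter, the first coordinate of $\zeta(\tau)$ is $\tau^k$ for some $k\ge1$. Put $d=s_2-s_1>0$.

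The function $g(\tau,\lambda)=f(s_1(\tau)+\lambda d(\tau),\zeta(\tau))$ is analytic near $\{0\}\times[0,1]$ and is not identically zero. Hence, for some integer $m$ and some analytic $g_0\not\equiv0$,
\[g(\tau,\lambda)=\tau^m\big(g_0(\lambda)+O(\tau)\big)\quad\text{uniformly for }\lambda\in[0,1].\]
Choose $1/2\le\lambda_1<\lambda_2<1$ such that $g_0$ has no zero in $[\lambda_1,\lambda_2]$. By \eqref{tag:bad}, $|g(\tau,0)|\le\varepsilon(\tau)|g(\tau,1)|\le C\tau^{m+1}$. Therefore, for small $\tau>0$,
\begin{equation}\label{tag:ratio}
\Psi(s_1,\zeta)\le C\tau^\alpha\min_{\lambda\in[\lambda_1,\lambda_2]}\Psi(s_1+\lambda d,\zeta).
\end{equation}

\item[\emph{vi)}] \emph{A layer around the arc.} From now on we regard $\varepsilon,s_1,s_2,d,\zeta$ as definable functions of $\xi=\tau^k$. For small $\xi$ we have $|\zeta|\le2\xi$ and $d\le s_2\le2\varepsilon\xi$. By (D2), $\zeta'$ and $d'$ are bounded.

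Let $O=\{|z|<2r\}$, with $r$ small. For $z\in O$ with first coordinate $\xi=z_1>0$, evaluate the above functions at $\xi$ and set
\[\ell(z)=\sqrt{|z-\zeta|^2+d^2}-d,\qquad\psi(z)=1-\frac{2\varepsilon\,\ell(z)}{s_2}.\]
The function $\ell$ is smooth, has bounded gradient, and satisfies $\ell\ge0$ and $\ell\ge|z-\zeta|-d$. Define
\[H=\{z\in O:\ z_1>0,\ \psi(z)>0\},\qquad S=s_1\psi^2,\qquad\Delta=d\,\psi^2.\]

\item[\emph{vii)}] \emph{Hypothesis (a).} On $H$ we have $0<\psi\le1$. Applying (D2) to $\varepsilon/s_2$, we get $|\nabla\psi|\le C(\varepsilon/s_2+1/\xi)$. Hence
\[S+\Delta=s_2\psi^2\le C\varepsilon\psi,\qquad|\nabla S|+|\nabla\Delta|\le C\,\frac{s_2}{\xi}\,\psi^2+2s_2\psi|\nabla\psi|\le C\varepsilon\psi.\]
When $z\in H$ tends to a point of $O\cap\partial H$, either $\psi\to0$, or $\xi\to0$ and thus $\varepsilon\to0$. So (a) holds.

\item[\emph{viii)}] \emph{Hypothesis (b).} Let $z\in H$, $\lambda\in[\lambda_1,\lambda_2]$ and $\sigma=S(z)+\lambda\Delta(z)>0$. We have $s_1+\lambda_2d\ge s_2/2$ and, for $r$ small, $\varepsilon<1-\lambda_2$. Thus
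\begin{align*}
\sigma\le(s_1+\lambda_2d)\,\psi&\le s_2-(1-\lambda_2)d-\varepsilon\ell\\
&\le s_2-(1-\lambda_2-\varepsilon)d-\varepsilon|z-\zeta|<s_2-\varepsilon|z-\zeta|.
\end{align*}
If $(\sigma,z)$ were a zero, it would lie in $Z^+$, since $r$ is small. We would then have $v(s_2,\zeta)\le|z-\zeta|/(s_2-\sigma)<1/\varepsilon$, contrary to \eqref{tag:bad}. So (b) holds.

\item[\emph{ix)}] \emph{Hypothesis (c).} By (D2), $s_1$ is strictly increasing near $0$. Let $\xi(\sigma)$ be its inverse, and set $y(\sigma)=\zeta(\xi(\sigma))$, $y(0)=0$. Then $\psi(y(\sigma))=1$ and $S(y(\sigma))=\sigma$. The functions $y$, $\xi$ and $\Delta\circ y=d\circ\xi$ are definable. By (D2), near $0$ we have $y\in W^{1,q}$ for some $q>1$, $|(\Delta\circ y)'|\le C\Delta(y)/\sigma$, and $\xi(\sigma)^{\alpha/k}\le C\sigma^\nu$ for some $\nu>0$. Together with \eqref{tag:ratio}, this gives (c).
\end{itemize}
Lemma~\ref{lemma:layer} now yields \eqref{tag:claim} with $c_0=\lambda_2-\lambda_1$. This proves the Claim in the second case, and the theorem.
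\end{proof}

\begin{thebibliography}{99}
\bibitem{ASC} G. Alberti and F. Serra Cassano. Non-occurrence of gap for one-dimensional autonomous functionals. In \emph{Calculus of variations, homogenization and continuum mechanics (Marseille, 1993)}, Ser. Adv. Math. Appl. Sci. 18, pages 1--17. World Scientific, 1994.

\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 67:5--42, 1988.

\bibitem{BBCLM} M. Borowski, P. Bousquet, I. Chlebicka, B. Lledos, and B. Miasojedow. Discarding Lavrentiev's gap in non-autonomous and non-convex variational problems. arXiv:2410.14995, 2024.

\bibitem{BGH} G. Buttazzo, M. Giaquinta, and S. Hildebrandt. \emph{One-dimensional variational problems. An introduction}. Oxford University Press, 1998.

\bibitem{CFM} A. Cellina, A. Ferriero, and E. M. Marchini. Reparametrizations and approximate values of integrals of the calculus of variations. \emph{J. Differential Equations}, 193:374--384, 2003.

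\bibitem{vdD} L. van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc. (N.S.)}, 15:189--193, 1986.

\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{Fer} A. Ferriero. The approximation of higher-order integrals of the calculus of variations and the Lavrentiev phenomenon. \emph{SIAM J. Control Optim.}, 44:99--110, 2005.

\bibitem{HM} A. C. Heinricher and V. J. Mizel. The Lavrentiev phenomenon for invariant variational problems. \emph{Arch. Rational Mech. Anal.}, 102:57--93, 1988.

\bibitem{Mania} B. Mani\`a. Sopra un esempio di Lavrentieff. \emph{Boll. Un. Mat. Ital.}, 13:147--153, 1934.

\bibitem{M1} C. Mariconda. Non-occurrence of gap for one-dimensional non-autonomous functionals. \emph{Calc. Var. Partial Differential Equations}, 62, 2023. Statements are numbered as in arXiv:2201.06155.

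\bibitem{M2} C. Mariconda. Avoidance of the Lavrentiev gap for one-dimensional non-autonomous functionals with constraints. \emph{Adv. Calc. Var.}, 2024, doi:10.1515/acv-2023-0096. arXiv:2201.07222.
\end{thebibliography}
\end{document}
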